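# Finite Models for the First-Order Properties of LFD Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baltag & van Benthem's logic of functional dependence (LFD) has the tree model property, and Koudijs proved that it has the finite model property. We strengthen the latter: over a finite vocabulary, every *first-order* sentence true in the tree unravelling of a dependence model is true in a finite dependence model. We also show that LFD is the bisimulation-invariant fragment of first-order logic over finite dependence models. For arbitrary first-order sentences our size bound is only computable. For LFD extended with nested conjunctive patterns and forbidden conjunctive queries, we obtain models of doubly exponential size.

## 1 Introduction

Baltag & van Benthem's logic LFD [2] is interpreted on a structure together with a fixed team of admissible assignments. Formulas are evaluated at single assignments. The atom $D_Xy$ says that the current values of the variables $X$ leave only one admissible value for $y$. A team can be read as a table, for instance:

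| $x$ | $y$ | $z$ |
|---|---|---|
| 0 | 0 | 0 |
| 0 | 1 | 1 |
| 1 | 0 | 1 |
| 1 | 1 | 0 |

Here any two variables determine the third. This table unravels into an infinite one whose rows are glued together like a tree, and LFD cannot tell the two apart. First-order logic (FOL) can. The first three rows overlap pairwise, in $x$, $y$ and $z$ respectively, but have no entry in common, and the unravelling has no such triangle.

Koudijs [13] proved that LFD has the finite model property (FMP), with a computable size bound. Equivalently, every LFD-formula satisfied in a tree model is satisfied in a finite model. Our main result is that this holds for **every first-order formula**, with equality and unrestricted use of the team as a relation. Thus tree models are pseudofinite. For finite vocabularies we prove the following.

1. A first-order formula satisfied in a tree model is satisfied in a finite dependence model of computably bounded size (Theorem 4.2).
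2. The bisimulation characterization of LFD from [10, 13] remains true over finite models (Corollary 4.1). This is the analogue of Rosen's theorem for modal logic [16].
3. LFD with nested conjunctive patterns, such as the triangle above, has models of doubly exponential size, even when a union of conjunctive queries is forbidden (Theorem 4.3). In particular, query entailment from LFD-formulas is finitely controllable.

The closest earlier work concerns the guarded fragment (GF). Otto [14] built finite guarded covers without short cycles and used them to characterize GF over finite structures. Bárány, Gottlob & Otto [3] proved that GF is finitely controllable, with doubly exponential models. We use both constructions. They do not apply directly, because guarded covers need not preserve functional dependence. The reduction of LFD to GF by van Benthem, ten Cate & Koudijs [5] recovers dependence models by unravelling, so it does not yield finite ones. Danielski & Kieroński [6] obtained doubly exponential models for the unary negation fragment with equivalence relations, which has conjunctive patterns but no dependence atoms.

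Our link to GF is a coding of values by finite sets, under which dependence becomes inclusion in a union. Otto's groupoid method for prescribed overlaps [15] offers another approach to the acyclic models of Lemma 4.2. We use neither that method nor the FMP of [13].

## 2 Preliminaries

Fix a finite vocabulary $(V,\tau)$. Here $V$ is a set of $k\geq1$ variables, enumerated as $\mathbf v$, and $\tau$ is a set of predicates of positive arity.

**Definition 2.1 (LFD).** Formulas are given by
$$\varphi::=P\mathbf x\mid D_Xy\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathbb D_X\varphi,$$
where $X\subseteq V$, $y\in V$, and $\mathbf x$ is a tuple from $V$. A *dependence model* $\mathbb M=(M,A)$ consists of a $\tau$-structure $M$ and a non-empty team $A\subseteq M^V$. Write $s=_Xt$ if $s$ and $t$ agree on $X$. For $s\in A$:

- $s\models P\mathbf x$ iff $s(\mathbf x)\in P^M$;
- $s\models D_Xy$ iff $t(y)=s(y)$ for all $t\in A$ with $t=_Xs$;
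- $s\models\mathbb D_X\varphi$ iff $t\models\varphi$ for all $t\in A$ with $t=_Xs$.

The free variables of $D_Xy$ and $\mathbb D_X\varphi$ are those in $X$. Truth depends only on the values of the free variables (*Locality*).

The *depth* of a formula counts nested operators $\mathbb D_X$. Up to equivalence there are finitely many formulas of depth at most $m$. We write $s\equiv_ms'$ if $s$ and $s'$ agree on these, and $s\equiv s'$ if this holds for all $m$.

A set $C\subseteq V$ is *closed at $s$* if $s\models D_Cy$ holds only for $y\in C$. The agreement set $V^{s,t}=\{x\mid s(x)=t(x)\}$ is closed at both $s$ and $t$.

Let $T(\mathbb M)$ be the expansion of $M$ by the $k$-ary relation $A=\{s(\mathbf v)\mid s\in A\}$. A first-order formula $\theta(\mathbf v)$ over $\tau\cup\{A\}$ *holds at* $s\in A$ if $T(\mathbb M)\models\theta(s(\mathbf v))$. Every LFD-formula is equivalent to such a formula.

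**Definition 2.2 (Bisimulation).** A non-empty relation $Z\subseteq A\times A'$ is a *dependence bisimulation* if, for all $(s,s')\in Z$:

- $s$ and $s'$ satisfy the same atoms, including dependence atoms;
- for each $t\in A$ there is $t'$ with $(t,t')\in Z$ and $V^{s,t}\subseteq V^{s',t'}$, and symmetrically.

This is the definition of [10], shown in [13] to be equivalent to the one used there. LFD-formulas are invariant under it.

We need three facts about graphs. Recall that a graph is *chordal* if it has no induced cycle of length at least 4.

- A finite graph is chordal iff it is the intersection graph of a family of subtrees of a tree [8].
- Finitely many pairwise intersecting subtrees of a tree have a common node (the Helly property).
- **(Fan)** Suppose there is no induced cycle of length between 4 and $r+2$. If a vertex outside an induced path $a_0,\dots,a_r$ is adjacent to both ends, it is adjacent to every $a_i$. Otherwise two of its successive neighbours on the path would give such a cycle.

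### 2.1 Tree Models

A *closure space* is a finite set $b$ with a family of *closed* subsets that contains $b$ and is closed under intersection. We write $\mathrm{cl}(X)$ for the least closed superset of $X$. Two closure spaces *share* $C$ if $C$ is closed in both and has the same closed subsets in both.

The following is an abstract form of the type models of [2].

**Definition 2.3 (Type Frames).** A *type frame* is a non-empty set $W$ of *types*. Each $w\in W$ carries a set $\mathrm{At}(w)$ of atoms $P\mathbf x$ and a closure space on $V$, with operator $\mathrm{cl}_w$. For each $C\subseteq V$ there is an equivalence relation $\sim_C$ on the types in which $C$ is closed. We require:

- **(F1)** If $w\sim_Cw'$, then their closure spaces share $C$, they have the same atoms with variables in $C$, and $w\sim_Bw'$ for each closed $B\subseteq C$.
- **(F2)** The relation $\sim_V$ is equality. All types have the same least closed set $C_0$, and all are $\sim_{C_0}$-related.

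Put $w\models P\mathbf x$ iff $P\mathbf x\in\mathrm{At}(w)$, and $w\models D_Xy$ iff $y\in\mathrm{cl}_w(X)$. Put $w\models\mathbb D_X\varphi$ iff $w'\models\varphi$ whenever $w\sim_Cw'$ for some $C\supseteq X$.

A dependence model $\mathbb M$ gives the following frames. In each case (F1) and (F2) follow from Locality, and $C_0$ is the set of variables constant on $A$.

- $W(\mathbb M)$ has the assignments as types, with their atoms and closed sets, and $\sim_C$ is $=_C$. As agreement sets are closed, truth in this frame is truth in $\mathbb M$.
- $W_m(\mathbb M)$ has the finitely many $\equiv_m$-classes $[s]$ as types. Put $[s]\sim_C[t]$ if $C$ is closed at both and they agree on all formulas of depth at most $m$ with free variables in $C$.

In $W_m(\mathbb M)$ we have $[s]\models\varphi$ iff $s\models\varphi$, for $\varphi$ of depth at most $m$. This follows by induction. If $s\models\mathbb D_X\psi$ and $[s]\sim_C[t]$ with $X\subseteq C$, then $t\models\mathbb D_X\psi$, so $t\models\psi$. Conversely, if $t=_Xs$ falsifies $\psi$, then $[s]\sim_{V^{s,t}}[t]$ by Locality.

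Call a dependence model *sorted* if every object is a value of exactly one variable (its *sort*), and every tuple in a predicate has the form $s(\mathbf x)$ with $s\in A$. In a sorted model we identify an assignment with its set of $k$ values.

**Definition 2.4 (Realisations).** A *realisation* of $W$ is a sorted model with a map $\mathrm{tp}:A\to W$ such that:

- **(R0)** $s\models P\mathbf x$ iff $P\mathbf x\in\mathrm{At}(\mathrm{tp}(s))$.
- **(R1)** $\mathrm{tp}(s)\sim_{V^{s,t}}\mathrm{tp}(t)$ for all $s,t\in A$.
- **(R2)** If $\mathrm{tp}(s)\sim_Cw$, then some $t\in A$ has $\mathrm{tp}(t)=w$ and $V^{s,t}=C$.

By (F2) and (R2), the map $\mathrm{tp}$ is onto. To build a realisation, it suffices to give a non-empty team whose variables have disjoint ranges, and a map satisfying (R1) and (R2). We then interpret $P$ as $\{s(\mathbf x)\mid P\mathbf x\in\mathrm{At}(\mathrm{tp}(s))\}$, and (R0) follows from (R1) and (F1).

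**Lemma 2.1 (Truth Lemma).** *In a realisation, $s\models\varphi$ iff $\mathrm{tp}(s)\models\varphi$. For a realisation of $W(\mathbb M)$, the graph of $\mathrm{tp}$ is a dependence bisimulation with $\mathbb M$.*

*Proof.* Let $C=\mathrm{cl}_{\mathrm{tp}(s)}(X)$. If $t=_Xs$, then $V^{s,t}$ is closed in $\mathrm{tp}(s)$ by (R1), so it contains $C$. By (R2), some $t$ has $V^{s,t}=C$. Hence $s\models D_Xy$ iff $y\in C$. The two directions of the induction step for $\mathbb D_X$ follow from (R1) and (R2), as do the forth and back conditions. ∎

For a sorted model, let $G$ be the graph joining distinct objects that lie in a common assignment. Its cliques have at most $k$ elements. Paths may have length 0.

**Definition 2.5 (Free Models).** Let $\mathbb M$ be sorted.

- It is *$m$-acyclic* if every clique of $G$ lies in an assignment and $G$ has no induced cycle of length between 4 and $m$.
- It is *$m$-branching* if, for every $s$ and every $C\neq V$ closed at $s$, there are $t_1,\dots,t_m\in A$ with $t_i=_Cs$ and $t_i\equiv_ms$, such that for $i\ne j$ no path of length at most $m$ in $G-s[C]$ joins $t_i\setminus s[C]$ to $t_j\setminus s[C]$.

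A model is *$m$-free* if it is sorted, $m$-acyclic and $m$-branching. It is *free* if it is $m$-free for every $m$.

Being $m$-free is a first-order property of $T(\mathbb M)$, and it gets stronger as $m$ grows.

We now adapt the unravelling of [2] to frames. Fix $w_0\in W$, and consider the tree of all sequences
$$\pi=(w_0,C_1,w_1,\dots,C_n,w_n),\qquad w_{i-1}\sim_{C_i}w_i,\quad C_i\neq V.$$
Let $v_\pi(x)=(x,\pi)$ if $n=0$ or $x\notin C_n$. Otherwise $v_\pi(x)$ is inherited from the parent of $\pi$. Put $\mathrm{tp}(v_\pi)=w_n$. We call the resulting model a *tree model*. For $W=W(\mathbb M)$ it is the *unravelling* of $\mathbb M$ at $w_0$.

**Proposition 2.1 (Tree Models Are Free).** *A tree model of $W$ is a free realisation of $W$.*

*Proof.* Each object occupies a subtree. The agreement set of $v_\pi$ and $v_{\pi'}$ is the intersection of the labels $C_i$ on the tree path between them. In particular, distinct nodes give distinct assignments. Condition (R1) follows from (F1) by induction along this path, and (R2) holds by construction. Acyclicity follows from the two facts about subtrees.

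For branching, let $C\neq V$ be closed at $s=v_\pi$, and let $w=\mathrm{tp}(s)$. Obtain $\pi_i$ from $\pi$ by appending $(C,w)$ exactly $i$ times. Then $v_{\pi_i}=_Cs$, and $v_{\pi_i}\equiv s$ by the Truth Lemma. Only objects of $s[C]$ occur at both ends of an edge $\pi_i\pi_{i+1}$. So the sets $v_{\pi_i}\setminus s[C]$ lie in different components of $G-s[C]$. ∎

## 3 Characterization

We show that the LFD-theory of an assignment in a free model determines its first-order theory. This is a counterpart of Otto's game analysis for GF [14]. Working in saturated models avoids distance estimates, in the style of the back-and-forth arguments for free pseudospaces [4].

**Definition 3.1 (Scaffolds).** Let $s_0,\dots,s_n$ be assignments of a sorted model. Put $U_i=s_0\cup\dots\cup s_i$ and $\sigma_i=s_i\cap U_{i-1}$. The sequence is a *scaffold* if, for each $i\geq1$, no path in $G-\sigma_i$ joins $s_i\setminus\sigma_i$ to $U_{i-1}\setminus\sigma_i$.

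**Lemma 3.1 (Scaffold Lemma).** *In a scaffold $s_0,\dots,s_n$:*

1. *every clique within $U_n$ lies in some $s_i$;*
2. *for each component $K$ of $G-U_n$, the set $\partial K$ of its neighbours in $U_n$ is a clique.*

*Proof.* We use induction on $n$, the case $n=0$ being clear.

A clique within $U_n$ that meets $s_n\setminus\sigma_n$ avoids $U_{n-1}\setminus\sigma_n$, so it lies in $s_n$. Any other clique within $U_n$ lies in $U_{n-1}$.

If $\partial K$ meets $s_n\setminus\sigma_n$, it avoids $U_{n-1}\setminus\sigma_n$, since otherwise a path through $K$ would join these sets. Then $\partial K\subseteq s_n$. In the remaining case $K$ is a component of $G-U_{n-1}$ with the same neighbours. ∎

**Lemma 3.2 (Extension Lemma).** *In a free model, every scaffold extends to one whose union contains a given assignment $t$.*

*Proof.* Let $U$ be the union of the scaffold, and let $\rho=t\cap U$. We use induction on $k-|\rho|$, for all scaffolds and assignments at once. If $t\subseteq U$ there is nothing to do. If no path in $G-\rho$ joins $U\setminus\rho$ to $t\setminus\rho$, append $t$.

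Otherwise take a shortest such path $a_0,\dots,a_r$. It is induced, $r\geq1$, and $a_1,\dots,a_r$ lie in one component $K$ of $G-U$. Every element of $\rho$ is adjacent to $a_r$, so $\rho\cup\{a_0\}\subseteq\partial K$. By Lemma 3.1, every element of $\rho$ is also adjacent to $a_0$. By (Fan), it is adjacent to all the $a_i$.

Thus, for $i<r$, the set $\rho\cup\{a_i,a_{i+1}\}$ is a clique and lies in an assignment $t_i$. Put $t_r=t$, and add $t_0,\dots,t_r$ in turn. When $t_i$ is treated, it shares at least $\rho\cup\{a_i\}$ with the current union, so the induction hypothesis applies. ∎

**Theorem 3.1 (First-Order Theories of Free Models).** *Let $\mathbb M,\mathbb M'$ be free, and let $s\in A$ and $s'\in A'$ satisfy $s\equiv s'$. Then $s$ and $s'$ satisfy the same first-order formulas.*

*Proof.* Freeness is first-order axiomatizable, so we may assume that $T(\mathbb M)$ and $T(\mathbb M')$ are $\omega$-saturated. Say that scaffolds $s_0,\dots,s_n$ and $s'_0,\dots,s'_n$ *match* if $s_i\equiv s'_i$ and $V^{s_i,s_j}=V^{s'_i,s'_j}$ for all $i,j$. The scaffolds $(s)$ and $(s')$ match.

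For matching scaffolds, $s_i(x)\mapsto s'_i(x)$ is a bijection between their unions $U$ and $U'$. It is a partial isomorphism: a tuple in a predicate or in $A$ forms a clique, and so lies in one member of the scaffold by Lemma 3.1.

We show that these maps form a back-and-forth system. Every object lies in an assignment. By Lemma 3.2 and symmetry, it therefore suffices to match one further member $s_{n+1}$.

The clique $s_{n+1}\cap U$ lies in some $s_j$. So it equals $s_j[C]$, where $C=V^{s_j,s_{n+1}}$ is closed at $s_{n+1}$. If $C=V$, take $s'_{n+1}=s'_j$. Otherwise put $\sigma'=s'_j[C]$. We seek $t\in A'$ such that, for every $m$:

$(\ast_m)$ $\quad t=_Cs'_j$, $\ t\equiv_ms_{n+1}$, and no path of length at most $m$ in $G'-\sigma'$ joins $t\setminus\sigma'$ to $U'\setminus\sigma'$.

Fix $m$, and let $\chi$ define the $\equiv_m$-class of $s_{n+1}$. The formula $\neg\mathbb D_C\neg\chi$ holds at $s_j$, hence at $s'_j$. So some $u=_Cs'_j$ satisfies $\chi$, and in particular $C$ is closed at $u$.

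Apply $\ell$-branching to $u$ and $C$, with $\ell>\max(2m,|U'|)$, to obtain $t_1,\dots,t_\ell$. In $G'-\sigma'$, each element of $U'\setminus\sigma'$ is within distance $m$ of at most one set $t_i\setminus\sigma'$. Hence some $t_i$ satisfies $(\ast_m)$.

The conditions $(\ast_m)$ are first-order over the finite set $U'$ and get stronger with $m$. By saturation, one $t$ satisfies them all. Appending $s'_{n+1}=t$ gives a scaffold with $t\cap U'=\sigma'$. It matches, since for $i\leq n$
$$V^{t,s'_i}=C\cap V^{s'_j,s'_i}=C\cap V^{s_j,s_i}=V^{s_{n+1},s_i}.\qquad∎$$

**Corollary 3.1 (Transfer).** *For every first-order $\theta(\mathbf v)$ there is $m$ such that assignments $s\equiv_ms'$ in any two $m$-free models agree on $\theta$.*

*Proof.* Otherwise choose, for each $m$, a counterexample with $\theta$ true on the left and false on the right. Take ultraproducts of each side over a non-principal ultrafilter on $\mathbb N$. Both are free, and their designated assignments are LFD-equivalent but disagree on $\theta$. This contradicts Theorem 3.1. ∎

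## 4 Finite Model Property

It remains to build finite $m$-free realisations. We code values by sets, describe the coded model by a guarded sentence, and decode a finite model of that sentence.

In GF (with equality), each quantifier block is relativized to an atom containing all free variables of its scope. A set of elements is *guarded* if it has at most one element or lies within a tuple of some relation. The *Gaifman graph* joins guarded pairs. We use the following two results.

**Theorem 4.1 (Guarded Models).** *Let $\gamma$ be a relational GF-sentence.*

**(a)** (Grädel [9], Otto [14]) *If $\gamma$ is satisfiable, then for each $N$ it has a finite model whose Gaifman graph has only guarded cliques and no induced cycle of length between 4 and $N$.*

**(b)** (Bárány, Gottlob & Otto [3, Theorem 1.6]) *If $q$ is a union of Boolean conjunctive queries and $\gamma\wedge\neg q$ is satisfiable, then it has a model of size at most $2^{2^{(|\gamma|+|q|)^{O(1)}}}$.*

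Part (a) combines the FMP of GF with Otto's theorem that every finite structure has a finite, conformal, $N$-chordal guarded bisimilar cover.

Our coding uses two classical ideas. One is to witness each closed set separately, as in Armstrong relations [1]. The other is to pad sets to prescribed sizes so that partial isomorphisms become permutations, as in Herwig & Lascar's short proof of Hrushovski's theorem [12].

**Lemma 4.1 (Coding Lemma).** *Fix $n$. To each closure space $b$ with $|b|\leq n$ one can assign sets $S^b_x\subseteq[d]=\{1,\dots,d\}$ for $x\in b$, where $d=(n-|\mathrm{cl}(\emptyset)|+1)!$, with the following properties. We write $S^b_X=\bigcup_{x\in X}S^b_x$.*

- **(C1)** *$S^b_y\subseteq S^b_X$ iff $y\in\mathrm{cl}(X)$.*
- **(C2)** *If $b$ and $b'$ share $C$, they have the same $d$, and some permutation $\beta$ of $[d]$ satisfies $\beta[S^b_x]=S^{b'}_x$ for all $x\in C$.*

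*Proof.* Define integers $\mu_C$ for the closed sets $C$, by downward induction, through
$$\sum_{B\supseteq C,\ B\text{ closed}}\mu_B=(n-|C|+1)!.$$
They are all positive. Indeed, each closed $B\supsetneq C$ contains $\mathrm{cl}(C\cup\{y\})$ for some $y\in b\setminus C$, so by induction
$$\sum_{B\supsetneq C}\mu_B\leq\sum_{y\in b\setminus C}\bigl(n-|\mathrm{cl}(C\cup\{y\})|+1\bigr)!\leq(n-|C|)\,(n-|C|)!<(n-|C|+1)!.$$
The $\mu_C$ sum to $d$. Label $\mu_C$ points of $[d]$ with $C$, and let $S^b_x$ consist of the points whose label omits $x$.

The inclusion $S^b_y\subseteq S^b_X$ says that every label containing $X$ contains $y$. Every closed set is a label, so this gives (C1).

Spaces sharing $C$ have the same least closed set, hence the same $d$. For closed $B\subseteq C$, let $\nu_B$ count the points whose label meets $C$ in exactly $B$. Then
$$\sum_{B\subseteq B'\subseteq C,\ B'\text{ closed}}\nu_{B'}=(n-|B|+1)!.$$
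These equations determine the $\nu_B$ from the closed subsets of $C$ alone. So some permutation carries the labelling for $b$ to that for $b'$ while preserving intersections with $C$. This gives (C2). ∎

**Lemma 4.2 (Acyclicity Lemma).** *Every finite type frame $W$ has a finite $m$-acyclic realisation, for each $m$.*

*Proof.* Apply Lemma 4.1 with $n=k$ to obtain sets $S^w_x\subseteq[d]$. By (F2), $d$ does not depend on $w$. For each instance of $w\sim_Cw'$, fix a permutation $\beta$ as in (C2).

*The guarded sentence.* Take $d$-ary predicates $R_w$ for $w\in W$, and unary predicates $Z_0,\dots,Z_d$. We view $d$-tuples as maps on $[d]$, and call $(w,g)$ a *cell* if $g\in R_w$. Its assignment is
$$s_{w,g}(x)=(x,\;g[S^w_x]).$$
Consider these conditions.

- **(G1)** There is a cell, $g$ is injective in every cell, and the $Z_j$ are pairwise disjoint.
- **(G2)** For every cell $(w,g)$, every $w'\sim_Cw$ and every $j\leq d$, there is a cell $(w',g')$ with $g'(\beta(p))=g(p)$ for $p\in S^w_C$ and with all other entries in $Z_j$.
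- **(G3)** If $(w,g)$ and $(w',g')$ are cells, $B$ is closed in $w$, and $g[S^w_B]\subseteq\mathrm{ran}\,g'$, then $w\sim_Bw'$ and $s_{w,g}=_Bs_{w',g'}$.

The first two are guarded. Condition (G3) is automatic for $B=C_0$, where $S^w_B$ is empty. For every other closed $B$, add a predicate $Q_{w,B}$, and say by two guarded sentences that it is the projection of $R_w$ to the positions $S^w_B$.

Call an injection $\iota:S^w_B\to[d]$ *legal for $w'$* if $w\sim_Bw'$ and $\iota[S^w_x]=S^{w'}_x$ for all $x\in B$. Given (G1), condition (G3) is expressed by the guarded sentences
$$\forall g'\,\bigl(R_{w'}(g')\to\neg Q_{w,B}(g'\circ\iota)\bigr),\qquad\iota\text{ not legal for }w'.$$
Let $\gamma$ be the conjunction of all these sentences.

*Satisfiability.* Start with one injective cell. Meet each demand in (G2) by a child cell whose other entries are fresh and distinct, and label the edge with $C$. This gives a tree of cells in which every element occupies a subtree. Across an edge labelled $C$, the assignments agree on $C$ and the ranges intersect in $g[S^w_C]=g'[S^{w'}_C]$.

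To check (G3), suppose $g[S^w_B]\subseteq\mathrm{ran}\,g'$. Then every cell on the tree path from $(w,g)$ to $(w',g')$ contains $g[S^w_B]$. Let the first edge have label $C$ and lead to $(w'',g'')$. We get $S^w_B\subseteq S^w_C$, so $B\subseteq C$ by (C1). Hence $w\sim_Bw''$, the two assignments agree on $B$, and $g''[S^{w''}_B]=g[S^w_B]$. Induction along the path gives (G3).

*Decoding.* Let $\mathfrak H$ be a finite model of $\gamma$ from Theorem 4.1(a), with $N=md$. Take the assignments of its cells as the team, and put $\mathrm{tp}(s_{w,g})=w$.

Let $X$ be the agreement set of $s_{w,g}$ and $s_{w',g'}$, and let $B=\mathrm{cl}_w(X)$. By (C1),
$$g[S^w_B]=g[S^w_X]\subseteq\mathrm{ran}\,g'.$$
So (G3) gives $B=X$ and $w\sim_Xw'$. This proves (R1). The case $X=V$ shows that $\mathrm{tp}$ is well defined.

For (R2), apply (G2) with a $j$ such that $Z_j$ contains no entry of $g$. The two assignments then agree on $C$, and the two ranges intersect in exactly $g[S^w_C]$. By (C1), they agree on no variable outside $C$.

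*Acyclicity.* Call $S$ the *support* of the object $(x,S)$. By (G3) with $B=\mathrm{cl}_w(\{x\})$, an object belongs to $s_{w',g'}$ iff its support lies in $\mathrm{ran}\,g'$. Every guarded set of $\mathfrak H$ with at least two elements lies in a cell, and so does every support. Consequently:

> A set of objects lies in one assignment iff the union of their supports is a clique in the Gaifman graph of $\mathfrak H$.

The right-hand side can be checked pair by pair. So every clique of $G$ lies in an assignment.

Now take at most $m$ objects $e_i$. Their supports contain at most $md$ elements in total, and these induce a chordal subgraph of the Gaifman graph. Represent it by subtrees $T_a$ of a tree. Let $T_i$ be the intersection of the $T_a$ over the support of $e_i$, or the whole tree if that support is empty. By the Helly property, each $T_i$ is non-empty, and for $i\neq j$ it meets $T_j$ iff $e_i$ and $e_j$ are adjacent. So the $e_i$ induce a chordal subgraph of $G$. ∎

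**Lemma 4.3 (Branching Lemma).** *Every finite type frame $W$ has a finite $m$-free realisation, for each $m\geq1$.*

*Proof.* Form a new frame from the pairs $(w,\chi)$, where $\chi$ colours the closed sets $C\neq V$ of $w$ with colours from $[m]$. Atoms and closed sets are those of $w$. Put $(w,\chi)\sim_C(w',\chi')$ if $w\sim_Cw'$ and the colourings agree on all closed *proper* subsets of $C$. Conditions (F1) and (F2) are inherited.

Take a finite $(m+2)$-acyclic realisation of this frame. Forgetting colours gives a realisation of $W$, since a colouring of the closed proper subsets of $C$ extends to any type sharing $C$.

Let $s$ have type $(w,\chi)$, let $C\neq V$ be closed at $s$, and put $\sigma=s[C]$. Obtain $\chi_i$ from $\chi$ by giving $C$ the colour $i$. Then $(w,\chi)\sim_C(w,\chi_i)$, so there is $t_i=_Cs$ of type $(w,\chi_i)$. By the Truth Lemma for $W$, we have $t_i\equiv s$.

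Suppose a shortest path $a_0,\dots,a_r$ from $t_i\setminus\sigma$ to $t_j\setminus\sigma$ in $G-\sigma$ has $r\leq m$. By (Fan), each set $\sigma\cup\{a_l,a_{l+1}\}$ is a clique, so it lies in an assignment $u_l$. Consecutive members of $t_i,u_0,\dots,u_{r-1},t_j$ agree on a proper superset of $C$. By (R1), $C$ is closed and has the same colour in all of them. Hence $i=j$. ∎

**Theorem 4.2 (First-Order Finite Model Property).** *Let $\theta(\mathbf v)$ be a first-order formula over a finite vocabulary $(V,\tau)$ and the team predicate $A$. If $\theta$ holds at an assignment of a free model, for instance a tree model, then it holds at an assignment of a finite dependence model. The size of the smallest such model is bounded by a computable function of $\theta$ and the vocabulary.*

*If the given model is the unravelling of a finite model $\mathbb M_0$, then $\theta$ is also satisfied in a finite model bisimilar to $\mathbb M_0$.*

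*Proof.* Let $\theta$ hold at $s$ in the free model $\mathbb M$, and take $m\geq1$ as in Corollary 3.1. By Lemma 4.3, $W_m(\mathbb M)$ has a finite $m$-free realisation. Choose $s'$ in it with $\mathrm{tp}(s')=[s]$. Then $s'\equiv_ms$ by the Truth Lemma, so $\theta$ holds at $s'$.

For the last claim, use $W(\mathbb M_0)$ instead, and choose $s'$ with $\mathrm{tp}(s')=\mathrm{tp}(s)$. Lemma 2.1 gives both $s'\equiv s$ and the bisimulation.

For the bound, search in parallel for a finite dependence model satisfying $\theta$, and for a refutation of $\exists\mathbf v\,(A\mathbf v\wedge\theta)$ from the effectively given axioms of freeness. By the completeness theorem and the first paragraph, one search halts. Output the size of the model found, or 0 if a refutation comes first. ∎

A satisfiable LFD-formula holds at the root of the unravelling of any of its pointed models. So the finite and bounded model properties of [13] are the special case in which $\theta$ translates an LFD-formula.

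**Corollary 4.1 (Characterization over Finite Models).** *Over a finite vocabulary, a first-order formula $\theta(\mathbf v)$ is invariant under dependence bisimulations between finite models iff it is equivalent to an LFD-formula on all finite dependence models.*

*Proof.* One direction is the invariance of LFD. For the other, take $m\geq1$ as in Corollary 3.1, and let $s\equiv_ms'$ in finite models $\mathbb M,\mathbb M'$. By Lemmas 4.3 and 2.1, both assignments are bisimilar to assignments in finite $m$-free models. These agree on $\theta$, so $s$ and $s'$ do too. Thus, on finite models, $\theta$ defines a union of the finitely many $\equiv_m$-classes, each of which is LFD-definable. ∎

### 4.1 Bounded Model Property

Theorem 4.2 gives no elementary bound. We now obtain one for an extension of LFD that can both demand and forbid cyclic configurations.

**Definition 4.1 (Patterns).** The logic $\mathrm{LFD}^{\exists}$ adds the following formation rule to LFD. Let $\psi_1,\dots,\psi_r$ be formulas, and let $E$ be a conjunction of conditions $t_i=_xt_j$ with $0\leq i,j\leq r$ and $x\in V$. Then the *pattern* $\langle E\rangle(\psi_1,\dots,\psi_r)$ is a formula. It holds at $t_0$ iff there are $t_1,\dots,t_r\in A$ that satisfy $E$ and have $t_i\models\psi_i$ for $1\le i\le r$.

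Theorem 4.1(b) will give a small structure in which dependence atoms are recorded but not enforced. We enforce them by combining the Coding Lemma with a random choice, in the manner of Gurevich & Shelah [11] and of Fiuk's construction for GF [7]. A *lift* of a set $b$ is a map $f$ on $b$ such that each $f(a)$ is a pair with first component $a$.

**Lemma 4.4 (Lifting Lemma).** *Let $\mathcal B$ be a finite non-empty indexed family of closure spaces, each with at most $n$ elements ($n\geq2$) and all with the same least closed set $C_0$. There is a set $F$ of at most $(2|\mathcal B|)^{2^{O(n\log n)}}$ pairs $(b,f)$, with $f$ a lift of $b\in\mathcal B$, such that:*

- **(L0)** *Every $b\in\mathcal B$ occurs in $F$.*
- **(L1)** *If $(b,f),(b',f')\in F$ agree on $X\subseteq b\cap b'$, then $\mathrm{cl}_b(X)=\mathrm{cl}_{b'}(X)$ and they agree on this set.*
- **(L2)** *If $(b,f)\in F$ and $b,b'$ share $C$, then some $(b',f')\in F$ agrees with $f$ on $C$.*

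*Proof.* Take $d\leq(n+1)!$ and the sets $S^b_a$ from Lemma 4.1. Put
$$K=|\mathcal B|\,2^{dn},\qquad p=K^{-2^n},\qquad\ell=(5K^2/p)^2,\qquad J=d(\ell+1).$$
Each injection $g:[d]\to[J]$ gives a *candidate* $(b,f)$, with $f(a)=(a,g[S^b_a])$. For $X\subseteq b$, call $f{\restriction}\mathrm{cl}_b(X)$ a *completion* of the partial map $u=f{\restriction}X$.

By (C1), every set in a completion of $u$ lies within the union of the sets in $u$, which has at most $d$ points. So $u$ has at most $K$ completions over all candidates. If $X\subseteq C_0$ it has just one, namely $a\mapsto(a,\emptyset)$ on $C_0$.

Choose a completion $\delta(u)$ for each $u$, uniformly and independently. Let $F$ consist of the candidates $(b,f)$ satisfying
$$\delta(f{\restriction}X)=f{\restriction}\mathrm{cl}_b(X)\tag{†}$$
for all $X\subseteq b$. Then (L1) holds.

Fix a candidate $(b,f)$ given by $g$, and a space $b'$ sharing $C$ with $b$. By (C2), there are injections $g_1,\dots,g_\ell$ whose candidates $(b',f_i)$ agree with $f$ on $C$. We can choose them so that the sets $g_i\bigl[[d]\setminus S^{b'}_C\bigr]$ are disjoint from each other and from $\mathrm{ran}\,g$.

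Let $\mathcal E_i$ be the event that $(b',f_i)$ satisfies (†) for all $X\subseteq b'$ with $X\not\subseteq C$. By (C1), each such $f_i{\restriction}X$ involves a point used by no other $g_j$. So the events $\mathcal E_i$ are independent, and each has probability at least $p$.

There are at most $K^3J^d$ choices of $(b,g,b',C)$. The probability that all $\mathcal E_i$ fail for some choice is at most $K^3J^de^{-p\ell}$. This is less than 1, because
$$\ln(K^3J^d)\leq3K+K^2+K\sqrt\ell<5K^2\sqrt\ell=p\ell.$$

Fix $\delta$ such that, for every choice, some $\mathcal E_i$ holds. Subsets of $C$ have the same closure in $b$ and $b'$. Hence $(b,f)\in F$ and $\mathcal E_i$ together imply $(b',f_i)\in F$, which gives (L2). For $C=C_0$, the event $\mathcal E_i$ alone implies $(b',f_i)\in F$, which gives (L0). Finally, $|F|\leq|\mathcal B|J^d$ is within the stated bound. ∎

**Theorem 4.3 (Bounded Model Property with Patterns and Queries).** *Let $\varphi\in\mathrm{LFD}^{\exists}$, let $q$ be a possibly empty union of Boolean conjunctive queries over $\tau\cup\{A\}$, and let $n=|\varphi|+|q|+|V|$. If $\varphi$ is satisfied in a dependence model $\mathbb M$ with $T(\mathbb M)\not\models q$, then it is satisfied in such a model with at most $2^{2^{n^{O(1)}}}$ objects and assignments.*

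*Proof.* We may assume that $\mathbb M$ is sorted. To arrange this, replace each value $s(x)$ by $(x,s(x))$ and keep only the facts seen by assignments. Atoms and agreement relations are unchanged, and the new structure maps homomorphically to $T(\mathbb M)$. We may also express each $\mathbb D_X$ by a pattern and discard unused predicates.

Let $V_0$ be the set of variables constant on $A$. Let $\Phi$ consist of the subformulas of $\varphi$, all atoms $D_\emptyset y$, and the negations of these formulas.

*A guarded description.* Expand $T(\mathbb M)$ by a unary predicate for each sort, and by $I_\psi=\{t\in A\mid t\models\psi\}$ for $\psi\in\Phi$. As in [5, 13], for $D_Xy\in\Phi$ let $R^{X,y}$ hold of the $X$-values of the assignments satisfying $D_Xy$. When $X\subseteq V_0$, we instead read $R^{X,y}$ as a truth constant, true iff $y\in V_0$.

The *demands* are the patterns in $\Phi$ and the formulas $\neg D_Xy\in\Phi$. Their *witness sequences* are sequences from $A$:

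- for $\langle E\rangle(\psi_1,\dots,\psi_r)$, those $(t_0,\dots,t_r)$ that satisfy $E$ and have $t_i\in I_{\psi_i}$ for $i\geq1$;
- for $\neg D_Xy$, those $(t_0,t_1)$ with $t_0=_Xt_1$ and $t_0(y)\neq t_1(y)$.

For each demand $\psi$, add a relation $B_\psi$ listing its witness sequences. The expansion has the following properties, where $t$ and $t_i$ range over $A$.

1. The sorts are disjoint, each $t(x)$ has sort $x$, and some $t$ lies in $I_\varphi$.
2. The relations $I_\psi$ respect the Boolean connectives and the atoms $P\mathbf x$. Also, $t\in I_{D_Xy}$ iff $R^{X,y}$ holds of the $X$-values of $t$.
3. For each demand $\psi$, every $t_0\in I_\psi$ begins a sequence in $B_\psi$. Every sequence in $B_\psi$ is a witness sequence for $\psi$. Within it, $t_i\in I_{D_Xy}$ and $t_i=_Xt_j$ imply $t_i(y)=t_j(y)$.
4. No witness sequence for a pattern $\psi$ begins in $I_{\neg\psi}$, and $q$ is false.

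Properties 1–3 form a guarded sentence of size $n^{O(1)}$. Property 4 negates a union of conjunctive queries of size $n^{O(1)}$. By Theorem 4.1(b), they have a model $\mathfrak H$ of size at most $2^{2^{n^{O(1)}}}$.

In $\mathfrak H$, pick $t^*\in A\cap I_\varphi$, and let $A_0=\{t\in A\mid t=_{V_0}t^*\}$. By property 3 with $X=\emptyset$, a sequence in $B_\psi$ that begins in $A_0$ stays in $A_0$.

*Closure spaces.* A *block* is a single member of $A_0$, or a sequence from $A_0$ lying in some $B_\psi$. A set $C$ of elements of a block is *closed* if, for each member $t$ and each $D_Xy\in\Phi$,
$$t\in I_{D_Xy}\ \text{ and }\ t[X]\subseteq C\quad\text{imply}\quad t(y)\in C.$$

Let $t,t'$ be members of one block, with $t'\in I_{D_Xy}$ and $t'[X]\subseteq t[V]$. Disjointness of the sorts gives $t'=_Xt$. Then $t\in I_{D_Xy}$ by property 2, and $t'(y)=t(y)$ by property 3. So whether a subset of $t[V]$ is closed depends only on $t$, and any two blocks with member $t$ share $t[V]$. By our convention for $X\subseteq V_0$, every block has least closed set $t^*[V_0]$.

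*The model.* Apply Lemma 4.4 to the blocks. The team consists of all $f\circ t$, where $(b,f)\in F$ and $t$ is a member of $b$. The domain is the set of their values. Let $h$ be projection to the first component, and interpret each $P\in\tau$ by its preimage under $h$. Then $h$ is a homomorphism into $\mathfrak H$ for $\tau\cup\{A\}$, so $q$ is false.

We show by induction on $\psi\in\Phi$ that $f\circ t\models\psi$ iff $t\in I_\psi$. Atoms $P\mathbf x$ and Boolean connectives are covered by property 2.

First observe that witnesses lift. If $t\in I_\psi$ for a demand $\psi$, property 3 gives a block $b'$ that is a witness sequence beginning with $t$. By (L2), it has a lift $f'$ with $f'\circ t=f\circ t$, and lifts preserve equalities and inequalities. Hence $t\notin I_{D_Xy}$ implies $f\circ t\not\models D_Xy$. With the induction hypothesis, $t\in I_\psi$ likewise implies $f\circ t\models\psi$ for a pattern $\psi$.

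Conversely, witnesses for a pattern $\psi$ at $f\circ t$ project under $h$ to a witness sequence beginning with $t$, by the induction hypothesis. Property 4 then gives $t\in I_\psi$.

Finally, suppose $t\in I_{D_Xy}$ and $f\circ t=_Xf'\circ t'$, where $(b',f')\in F$ and $t'$ is a member of $b'$. Then $t=_Xt'$, and $f,f'$ agree on $t[X]$. By (L1) they agree on
$$\mathrm{cl}_b(t[X])=\mathrm{cl}_{b'}(t[X]).$$
This set contains $t(y)$ and lies within $t'[V]$. So $t(y)=t'(y)$ by the sorts, and $f\circ t=_yf'\circ t'$. This completes the induction.

By (L0), some lift of $t^*$ is in the team, and it satisfies $\varphi$. Blocks have $n^{O(1)}$ elements, and there are at most $2^{2^{n^{O(1)}}}$ of them. Lemma 4.4 gives the size bound. ∎

**Corollary 4.2 (Finite Controllability).** *Over a finite vocabulary, a formula of $\mathrm{LFD}^{\exists}$, and in particular of LFD, entails a union of Boolean conjunctive queries on all dependence models iff it does so on all finite ones.*

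## 5 Conclusion

Over a finite vocabulary, no first-order sentence separates a tree model of LFD from all finite dependence models. The same construction carries the bisimulation characterization of LFD over to finite models. The coding behind it also gives doubly exponential models for LFD with conjunctive patterns and forbidden queries.

Theorem 4.2 does not extend to monadic second-order logic. With two variables and no non-trivial dependencies, the graph $G$ of a tree model is a forest in which every vertex has at least two neighbours. This is a monadic second-order property that no non-empty finite graph has.

We leave open whether the bound in Theorem 4.2, or the depth of the formula in Corollary 4.1, can be made elementary.
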